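# The Limits of Small Production Coefficients in Production Planning with Changeover Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far extensions of the partition, skip, and hole and bucket inequalities can raise the linear programming bound for single product scheduling with changeover costs. These inequalities have 0-1 coefficients on the production variables. We admit every valid inequality whose production coefficients are integers between 0 and $K$, leaving all other coefficients unrestricted. For $n$ unit demands and nonnegative, time-varying production costs, we construct instances whose integer optimum is at least $2-O(\log(K\log n)/\log n)$ times the resulting bound. For nonnegative costs, a single due date and $K\le n$, we prove a matching upper bound. In particular, on single due date instances, the strongest family with 0-1 production coefficients has worst-case ratio $2-\Theta(\log\log n/\log n)$.

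---

A planner who schedules a machine must decide when to turn it on, how long to keep it set up, and in which of those periods to produce. Cutting plane methods link these decisions by starting from a demand constraint and exchanging some production variables for setup and changeover variables. The new terms can be elaborate, but each surviving production variable keeps the coefficient one. We ask how much this feature limits the bound.

Magnanti and Vachani (1990) introduced inequalities of this kind for the constant capacity problem. Van Hoesel and Kolen (1993) developed the hole and bucket inequalities for a closely related model. Magnanti and Sastry (1995) obtained the partition and skip inequalities, which allow general integer coefficients on the changeover variables, and closed the integrality gap on all their test problems. They proposed looking for a class that contains both the skip and the hole and bucket inequalities, and for the convex hull. Without capacities, 0-1 production coefficients do suffice to describe the hull (Van Hoesel, Wagelmans and Wolsey 1994).

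We show that with capacities, every such class leaves a worst-case ratio of at least $2-o(1)$ between the integer and linear programming values. This remains true if the production coefficients may be integers of size $n^{o(1)}$, or may take any $o(\log n)$ distinct real values. For a single due date, we determine up to a constant factor how far below 2 the ratio falls with coefficients of size $K$. These results concern the original variables. The single product problem is solvable by dynamic programming, and additional variables can give exact formulations (see Van Hoesel and Kolen 1994).

The number 2 is familiar from covering problems. Carr, Fleischer, Leung and Phillips (2000) obtained it for the knapsack cover inequalities. Carnes and Shmoys (2015) obtained it by dual ascent for capacitated lot sizing, and Fielbaum, Morales and Verschae (2019) treated nonlinear knapsack costs. Our Appendix 1 adapts their methods.

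The closest lower bound we know is due to Faenza, Malinović, Mastrolilli and Svensson (2018), who showed that the knapsack ratio stays at 2 when all inequalities of bounded pitch are added to the cover inequalities. Like them, we use large items that fall slightly short of the demand. Our setting differs in two ways: (i) the relaxation contains every valid inequality in the setup and changeover variables, so it solves a pure knapsack instance exactly, and (ii) we find the order of the dependence on coefficient size. Hojny (2021) gives lower bounds on coefficients in strong integer formulations, a question different from that of approximation.

## 1. Problem Formulation

The horizon has $T$ periods, and unit demands occur in periods $t_1<\dots<t_n=T$. The variables $w_t,y_t,z_t$ indicate production, setup and changeover in period $t$, and $y_0=0$. Their costs $g_t,f_t,F_t$ are **nonnegative throughout**. The single product model of Magnanti and Sastry is

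$$
\begin{aligned}
\text{(SCSP)}\qquad \min\ & gw+fy+Fz\\
\text{subject to }\ & w_1+\dots+w_{t_q}\ge q && (q=1,\dots,n)\\
& w_1+\dots+w_T=n\\
& w_t\le y_t,\quad z_t\ge y_t-y_{t-1} && (t=1,\dots,T)\\
& w,y,z\in\{0,1\}^T .
\end{aligned}
$$

Let $v(IP)$ be its optimal value. We write $w(X)=\sum_{t\in X}w_t$, and similarly for other vectors.

**Spread.** A valid inequality $\alpha w+\beta y+\gamma z\ge\delta$ has *spread at most $K$* if $\alpha$ is integer and $\max_t\alpha_t-\min_t\alpha_t\le K$. The entries of $\beta$ and $\gamma$, and the number $\delta$, are arbitrary reals. By adding a multiple of the equation in SCSP, we may assume $\alpha\in\{0,\dots,K\}^T$.

For an integer $K\ge1$, let **SCSP(K)** be the linear program containing all valid inequalities of spread at most $K$, and let $v(K)$ be its value. Already SCSP(1) contains the linear programming relaxation and all partition, skip, and hole and bucket inequalities.

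**Single due date.** We use this term when $t_q=T-n+q$ for all $q$. Any $n$ periods then form a feasible production plan. Let $\rho(n,K)$ be the supremum of $v(IP)/v(K)$ over single due date instances with $n$ demands and $v(IP)>0$.

## 2. Lower Bounds

### 2.1 Skip Inequalities

We begin with a knapsack-type example. We need two properties of a skip inequality with righthand side $D\ge1$, which follow from its definition and the compensation condition of Magnanti and Sastry. First, it skips at most $n-D$ periods. Second, an on-interval within the first $t_1$ periods that produces throughout contributes at least the smaller of $D$ and its number of nonskipped periods.

**Example**

Let $n\ge2$, and place $n$ blocks of $n-1$ consecutive periods before $t_1$. Let $f_t=1$ in the first period of each block, $F_t=1$ in its other periods, and $g_t=2$ outside the blocks. All other costs are zero. Using a block costs at least 1, so $v(IP)\ge2$.

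Set $w_t=y_t=1/(n-1)$ throughout the blocks, and $z_t=1/(n-1)$ in their first periods. This point satisfies the linear programming relaxation and costs $n/(n-1)$. If $D=n$, no period is skipped and the lefthand side is at least $n$. If $D<n$, every block has at least $D-1$ nonskipped periods and at most one block has fewer than $D$. The lefthand side is then at least $(nD-1)/(n-1)\ge D$. So the skip inequalities leave a ratio of at least $2-2/n$.

An inequality of spread one, stating that we must use two blocks or produce outside them, removes this gap. We therefore need a different construction for SCSP(K).

### 2.2 Inequalities with Small Production Coefficients

We use $k$ blocks that fall short of the demand by amounts of very different sizes. Each block can make up its shortfall at a production cost of 1. An inequality of small spread can charge for only one of these sizes, and a reserve block that is open to a small extent can supply that one shortfall.

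**Proposition 1.** *Let $K\ge1$, $p\ge2$ and $k\ge s\ge1$ be integers. Consider any demand pattern with*
$$n>p(3Kp)^{k-1}\qquad\text{and}\qquad t_1\ge 3kpn .$$
*There are costs, with $F$ and $f$ constant over time, for which $v(IP)\ge2$ and some point of cost at most $1+s/k+6/p$ satisfies*

*(a) every valid inequality of spread at most $K$, and*

*(b) every valid inequality whose production coefficients take at most $s+1$ distinct real values.*

**Proof.**

*The instance.* Let $m_j=(3Kp)^{j-1}$ for $j=1,\dots,k$. Then
$$\frac{m_j}{n-1}\le\frac1p,\qquad \sum_{i<j}m_i\le\frac{m_j}{2Kp}.\tag{1}$$
Block $j$ consists of $n-m_j$ *free* periods with $g_t=0$, followed by $2m_j$ *priced* periods with $g_t=1/m_j$. A *reserve* block has $n-1$ periods with $g_t=0$. Consecutive blocks are separated by $pn$ periods. The whole arrangement fits in the first $3kpn$ periods. Outside the blocks let $g_t=2$. In every period let $F_t=1$ and $f_t=1/(pn)$.

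A solution that produces outside the blocks costs at least 2. One that produces in two blocks pays for two changeovers, or for one changeover and $pn$ setups. One that produces in a single block must use some block $j$, so it pays for a changeover and at least $m_j$ priced periods. Hence $v(IP)\ge2$.

*The fractional point.* Let $y^*_t=1/k$ in blocks $1,\dots,k$, and let $y^*_t=\xi:=(s+(k-s)/p)/k$ in the reserve. Let $z^*_t=y^*_t$ in the first period of each block. Let $w^*=\frac1k\sum_j w^j$, where $w^j$ equals

- $1$ in each free period of block $j$,
- $1/(2p)$ in each priced period of block $j$,
- $(1-1/p)m_j/(n-1)$ in each reserve period.

All other entries are zero. Each $w^j$ sums to $n$. Blocks have at most $2n$ periods and $\xi\le\min\{1,\,s/k+1/p\}$, so the cost is at most
$$(1+\xi)(1+2/p)+1/p\le 1+s/k+6/p .$$

*A comparison point.* Fix $\alpha$. We will find a convex combination $(\bar w,y^*,z^*)$ of feasible solutions with $\alpha\bar w\le\alpha w^*$. It follows that $(w^*,y^*,z^*)$ satisfies every valid inequality with production coefficients $\alpha$, whatever its other coefficients.

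For each $j$, define two feasible solutions. Both produce in all free periods of block $j$.

- The *plain* solution turns on block $j$ alone. It also produces in the $m_j$ priced periods of that block with smallest $\alpha_t$.
- The *assisted* solution turns on block $j$ and the reserve. It also produces in the $m_j$ periods with smallest $\alpha_t$ among the priced periods of block $j$ and the reserve periods.

Let $J$ be a set of $s$ indices, to be chosen. Pick $j$ uniformly from $1,\dots,k$. If $j\in J$, use the assisted solution. Otherwise use it with probability $1/p$, and use the plain solution with the remaining probability. The mean has the form $(\bar w,y^*,z^*)$.

Let $N_u=\{t:\alpha_t\le u\}$. Since $w^*$ and $\bar w$ have the same sum,
$$k\,\alpha(w^*-\bar w)=k\int\big(\bar w(N_u)-w^*(N_u)\big)\,du=\int\sum_j d_j(u)\,du,\tag{2}$$
where $d_j(u)$ is the expected production in $N_u$ given $j$, minus $w^j(N_u)$.

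The free periods cancel in $d_j(u)$, so we ignore them. Suppose $N_u$ contains $a$ priced periods of block $j$ and $r$ reserve periods. The plain and assisted solutions produce $\min\{m_j,a\}$ and $\min\{m_j,a+r\}$ units in $N_u$. The vector $w^j$ produces
$$b=\frac a{2p}+\Big(1-\frac1p\Big)\frac{r\,m_j}{n-1}\ \le\ \min\Big\{m_j,\ a+\frac rp\Big\}.$$
Thus $d_j(u)\ge0$ if $a\ge m_j$ or $a+r\le m_j$.

In the remaining case $a<m_j<a+r$, call $j$ *active* at $u$. Then $b\le m_j-m_j/(2p)$. So an active index satisfies
$$d_j(u)\ge \frac{m_j}{2p}\ \text{ if } j\in J,\qquad d_j(u)\ge -m_j\ \text{ in any case.}\tag{3}$$

*The choice of $J$.* If no index is ever active, any $J$ will do.

In case (a), assume $\alpha\in\{0,\dots,K\}^T$. Indices are active only for $0\le u<K$, and $N_u$ is constant between consecutive integers. Put into $J$ the largest index $j$ that is ever active. By (3) and (1), the integral in (2) is at least $m_j/(2p)-K\sum_{i<j}m_i\ge0$.

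In case (b), at most $s$ different sets $N_u$ are nonempty and proper. For each of them, put its largest active index, if any, into $J$. By (3) and (1), the integrand in (2) is nonnegative for every $u$. ∎

**Corollary 1.** *For $n\ge3$,*
$$\rho(n,K)\ge2-\frac{21\ln(3K\ln n)}{\ln n}.$$
*As $n\to\infty$, the valid inequalities with $o(\log n)$ distinct production coefficients leave a worst-case ratio of at least $2-o(1)$, and those of spread $o(n)$ leave at least $4/3-o(1)$.*

**Proof.** Let $k=\lfloor\ln n/\ln(3K\ln n)\rfloor$. The first claim is trivial if $k\le1$. Otherwise take $p=k$ and $s=1$. Since $k\le\ln n$, we have $(3Kk)^k\le n$, and Proposition 1 gives the ratio $2/(1+7/k)\ge2-21/(k+1)$.

For the second claim, take $K=1$ and $k=\lfloor\ln n/\ln 3p\rfloor$, so that $s/k\to0$. For the third, take $k=2$ and $s=1$. In both cases let $n\to\infty$, and then let $p\to\infty$. ∎

### 2.3 Larger Coefficients

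Rounding the objective function shows that the orders $n$ and $\log n$ in Corollary 1 cannot be raised.

**Proposition 2.** *For any demand pattern and $K>n$, we have $v(K)\ge(1-n/K)\,v(IP)$. For $\varepsilon>0$, one valid inequality with at most $2+\log_{1+\varepsilon}K$ distinct production coefficients gives at least $(1-n/K)\,v(IP)/(1+\varepsilon)$.*

**Proof.** Assume $v(IP)>0$ and scale the costs so that $v(IP)=K$. Replacing $g_t$ by $\min\{g_t,K\}$ does not change the optimal value. Rounding down to $\alpha_t=\lfloor\min\{g_t,K\}\rfloor$ lowers the cost of any solution by at most $n$. So $\alpha w+fy+Fz\ge K-n$ is valid, and $\alpha\le g$.

For the second claim, round each positive $\alpha_t$ down to a power of $1+\varepsilon$, and divide the righthand side by $1+\varepsilon$. ∎

## 3. A Matching Upper Bound

In this section and the appendices we assume a single due date. We show that any instance with ratio close to 2 resembles the one in Proposition 1: the fractional solution spreads about one unit of weight over alternatives that each cost about half the optimum. We then use one inequality for each range of production costs to find an alternative that is cheap to complete.

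For an interval $I=[a,b]$, let $\kappa(I)=F_a+f(I)$, and let $\kappa(\emptyset)=0$. Write $f(t,t']=f_{t+1}+\dots+f_{t'}$. The least cost of having the machine on throughout a set $X$ is
$$c(X)=\min_{Y\supseteq X}\Big\{f(Y)+\sum_{t\in Y,\ t-1\notin Y}F_t\Big\}.$$
The expression in braces is the sum of $\kappa$ over the maximal intervals of $Y$. It is a modular function plus a directed cut function, and minimizing over supersets preserves submodularity. So $c$ is nondecreasing, submodular and subadditive. Extending an on-interval creates no changeover, so
$$c(X\cup[t,t'])\le c(X)+f(t,t']\qquad\text{if } t\in X.\tag{4}$$

Let $Q(X)=c(X)+g(X)$. Then $v(IP)=\min\{Q(X):|X|\ge n\}$. For a fractional point $(w,y,z)$, write $P=gw$ and $C=fy+Fz$.

**Lemma 1.** *Let $(w,y,z)$ be feasible for SCSP(K), and let $\alpha\in\{0,\dots,K\}^T$. Some convex combination of integer solutions has the form $(\bar w,y,z)$ with $\alpha\bar w\le\alpha w$.*

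**Proof.** Consider the polyhedron of all $(\xi,y',z')$ such that $\xi\ge\alpha w'$ for some $(w',y',z')$ in the convex hull. If it does not contain $(\alpha w,y,z)$, some inequality $\lambda\xi+\beta y'+\gamma z'\ge\delta$ separates them. Necessarily $\lambda\ge0$, so we can scale to $\lambda\in\{0,1\}$. This gives a violated valid inequality of spread at most $K$, a contradiction. ∎

The next lemma represents each alternative by one period, which we call a **marker**. We prove it in Appendices 1 and 2.

**Lemma 2.** *Suppose $v(IP)=2$ and $(w,y,z)$ is feasible for SCSP(1) with cost $1+\eta$, where $\eta\le1/100$. Then $0\le P\le2\eta$, and there are a set $H$ of markers and weights $\pi_t\ge0$, $t\in H$, such that*

*(a) $\pi(X\cap H)\le c(X)$ for every set $X$, and $c(\{t\})\le4/3$ for every $t\in H$;*

*(b) $\sum_{t\in H}\pi_ty_t\ge C-36\eta$;*

*(c) $1-37\eta\le y(H)\le1+112\eta$.*

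**Proposition 3.** *Let $R\ge2$ be real and let $k=\lceil\ln(12n)/\ln(KR)\rceil$. Then*
$$\rho(n,K)\le 2-\frac1{1040(k+R)}.$$

**Proof.**

Scale so that $v(IP)=2$, and let $(w,y,z)$ be feasible for SCSP(K) with cost $1+\eta$. It suffices to show $\eta\ge1/(1040(k+R))$. We may therefore assume $\eta\le1/100$ and apply Lemma 2.

*Ranges of production cost.* Let $\sigma_j=(KR)^j/(6n)$, so that $\sigma_k\ge2$. For $j=1,\dots,k$, define
$$\Phi_j(X)=\int_{\sigma_{j-1}}^{\sigma_j}\big(n-|\{t\in X:g_t\le\sigma\}|\big)^+d\sigma .$$
The same integral taken over $[0,\sigma_k]$ is either the production cost of the $n$ cheapest periods of $X$, or at least 2. Its part over $[0,\sigma_0]$ is at most $1/6$. Hence
$$c(X)+\tfrac16+\sum_j\Phi_j(X)\ge2\qquad\text{for every } X.\tag{5}$$

Let $g^j_t$ be the length of $[\sigma_{j-1},\sigma_j]\cap[0,g_t]$, and let $\alpha^j_t=\lceil g^j_t/(R\sigma_{j-1})\rceil\in\{0,\dots,K\}$. An integer solution with production vector $w'$ and set of on-periods $Y$ satisfies $\Phi_j(Y)\le g^jw'\le R\sigma_{j-1}\alpha^jw'$. So Lemma 1 supplies a random set $Y_j$ with
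$$\Pr(t\in Y_j)=y_t,\qquad \mathbb E\,c(Y_j)\le C,\qquad \mathbb E\,\Phi_j(Y_j)\le P_j:=R\sigma_{j-1}\alpha^jw .$$

The rounding adds at most $R\sigma_{j-1}$ to $g^j_t$, and adds nothing unless $\sigma_{j-1}<g_t$. These values $\sigma_{j-1}$ sum to at most $2g_t$. Therefore
$$\sum_jP_j\le(1+2R)P\le5R\eta.\tag{6}$$

*Every marker is expensive to complete.* For $t\in H$, let
$$\Delta_j(t)=\min_X\{c(X\cup\{t\})-c(\{t\})+\Phi_j(X)\}.$$
Taking $X$ to be an optimal production plan shows $0\le\Delta_j(t)\le2$. Apply (5) to the union of $\{t\}$ and the $k$ minimizers. Since $c$ is nondecreasing and submodular, and each $\Phi_j$ is nonincreasing,
$$\sum_j\Delta_j(t)\ge2-\tfrac16-c(\{t\})\ge\tfrac12.\tag{7}$$

*Each range contributes little on average.* Fix $j$ and let $\Delta^*=\max_{t\in H}\Delta_j(t)$. For a set $Y$, define
$$\operatorname{ex}(Y)=c(Y)-\pi(Y\cap H)+\Phi_j(Y)\ge0.$$
If $Y\cap H\subseteq\{t\}$, then $\Delta_j(t)\le\operatorname{ex}(Y)$. This follows from subadditivity when $Y\cap H=\emptyset$, and from $\pi_t\le c(\{t\})$ otherwise. Consequently
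$$\sum_{t\in Y\cap H}\Delta_j(t)\le2\operatorname{ex}(Y)+2\Delta^*\big(|Y\cap H|-1\big)$$
when $|Y\cap H|\le1$. The inequality also holds when $|Y\cap H|\ge2$, since then $|Y\cap H|\le2(|Y\cap H|-1)$. Taking expectations with $Y=Y_j$ and using Lemma 2 gives
$$\sum_{t\in H}y_t\Delta_j(t)\le2(36\eta+P_j)+4\cdot112\eta=520\eta+2P_j .$$

Summing over $j$ and using (6) and (7), we obtain
$$\tfrac12(1-37\eta)\le\tfrac12\,y(H)\le520k\eta+10R\eta .$$
Thus $1\le(37+1040k+20R)\eta\le1040(k+R)\eta$. ∎

**Theorem 1.** *For a single due date and nonnegative costs, uniformly over $n\ge3$ and $1\le K\le n$,*
$$\rho(n,K)=2-\Theta\!\left(\frac{\ln(K\ln n)}{\ln n}\right).$$

**Proof.** Let $x=K\ln n\ge\ln3$ and $u=\ln n/\ln x\ge1/2$. Corollary 1 gives $\rho(n,K)\ge2-O(1/u)$.

In Proposition 3, take $R=\max\{2,u\}$. Then $KR\ge x/\ln x\ge\sqrt x$, so $k\le1+8u$ and $k+R\le15u$. Hence $\rho(n,K)\le2-\Omega(1/u)$. ∎

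For a single due date, therefore, the ratio stays bounded away from 2 as $n\to\infty$ exactly when $K\ge n^{\Omega(1)}$.

## 4. Further Research

Proposition 1 applies to every demand pattern whose first demand is late enough, but we have proved the matching upper bound only for a single due date. We do not know whether other demand patterns can bring the ratio closer to 2.

Our instances have constant setup and changeover costs, but their production costs rise and fall over time. In the experiments of Magnanti and Sastry, $g_t$ is a holding cost that decreases with $t$. The strength of SCSP(1) under such costs is a separate question, which our lower bound does not settle.

## References

Carnes, T. and D. B. Shmoys (2015) Primal-Dual Schema for Capacitated Covering Problems, Mathematical Programming, 153, 289-308.

Carr, R. D., L. K. Fleischer, V. J. Leung and C. A. Phillips (2000) Strengthening Integrality Gaps for Capacitated Network Design and Covering Problems, Proceedings of SODA 2000, 106-115.

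Faenza, Y., I. Malinović, M. Mastrolilli and O. Svensson (2018) On Bounded Pitch Inequalities for the Min-Knapsack Polytope, arXiv:1801.08850.

Fielbaum, A., I. Morales and J. Verschae (2019) A Water-Filling Primal-Dual Algorithm for Approximating Non-Linear Covering Problems, arXiv:1912.12151.

Hojny, C. (2021) Strong IP Formulations Need Large Coefficients, Discrete Optimization, 39.

Magnanti, T. L. and T. Sastry (1995) Facets and Reformulations for Solving Production Planning with Changeover Costs, Working Paper OR 312-95, Operations Research Center, MIT.

Magnanti, T. L. and R. Vachani (1990) A Strong Cutting Plane Algorithm for Production Scheduling with Changeover Costs, Operations Research, 38, 456-473.

Van Hoesel, C. P. M. and A. Kolen (1993) A Strong Class of Valid Inequalities for the Discrete Lot-Sizing and Scheduling Problem, Memorandum COSOR 93-08, Eindhoven University of Technology.

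Van Hoesel, C. P. M. and A. Kolen (1994) A Linear Description of the Discrete Lot-Sizing and Scheduling Problem, European Journal of Operational Research, 75, 342-353.

Van Hoesel, C. P. M., A. P. M. Wagelmans and L. A. Wolsey (1994) Polyhedral Characterization of the Economic Lot-Sizing Problem with Start-Up Costs, SIAM Journal on Discrete Mathematics, 7, 141-151.

## Appendix 1

We show here that a fractional point costing less than $v(IP)$ yields two cheap partial plans whose union meets the demand. Fix $(w,y,z)$ feasible for SCSP(1).

We first decompose $(y,z)$ into intervals, first in, first out. Let $\zeta_t=z_1+\dots+z_t$ and $\zeta_0=0$. For $\theta>0$, let
$$I(\theta)=\{t:\ \zeta_t-y_t<\theta\le\zeta_t\}.$$
Both $\zeta_t$ and $\zeta_t-y_t$ are nonnegative and nondecreasing. So $I(\theta)$ is an interval and, if nonempty, it starts in the period $a$ with $\zeta_{a-1}<\theta\le\zeta_a$. The values $\theta$ with $t\in I(\theta)$ have measure $y_t$. Hence
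$$\int\kappa(I(\theta))\,d\theta\le C.\tag{8}$$
Since $y\le1$, the intervals $I(\theta),I(\theta+1),\dots$ are disjoint.

**Lemma 3.** *If $S,U,W$ partition the periods and $D=n-|S|\ge1$, then*
$$w(W)+\int\min\{D,|I(\theta)\cap U|\}\,d\theta\ge D.$$

**Proof.** For $t\in U$, let $a(t)$ be the least $a\ge1$ with $|U\cap[a,t]|\le D$. Period $t$ is among the first $D$ periods of $I(\theta)\cap U$ exactly when $t\in I(\theta)$ and $\theta>\zeta_{a(t)-1}$. The integral therefore equals
$$\sum_{t\in U}\min\{y_t,\ \zeta_t-\zeta_{a(t)-1}\}.$$
So the claim is a finite system of linear inequalities of spread at most one, and it suffices to check it for integer solutions.

For an integer solution, $I(1),I(2),\dots$ partition the on-periods, and the integral is at least $\min\{D,w(U)\}$. Since $w(U)+w(W)\ge D$, the claim follows. ∎

**Lemma 4.** *Suppose $L=P+C<v(IP)$. There are a number $\tau\ge0$ and sets $B,B'$, with shortfalls $m=n-|B|\ge1$ and $m'=n-|B'|\ge1$, such that*

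*(a) $|B\cup B'|\ge n$, and $g_t\le\tau$ on $B\cup B'$;*

*(b) $Q(B)+\tau m\le L$ and $Q(B')+\tau m'\le L$;*

*(c) $Q(B)\le Q(B\cap B')+\tau|B\setminus B'|$.*

**Proof.**

*Dual ascent.* Start with $A_1=G_1=\emptyset$. In step $i$, let $D_i=n-|A_i\cap G_i|$ and $U_i=G_i\setminus A_i$. Given multipliers $\lambda_i$, define
$$\operatorname{load}(X)=\sum_i\lambda_i\min\{D_i,|X\cap U_i|\}.$$
If $D_i\ge1$, raise $\lambda_i$ from zero until one of the following holds:

- $\lambda_1+\dots+\lambda_i=g_t$ for some $t\notin G_i$;
- $\operatorname{load}(I)=\kappa(I)$ for some interval $I\not\subseteq A_i$.

Obtain $G_{i+1}$ and $A_{i+1}$ by adding either one such $t$ to $G_i$ or one such $I$ to $A_i$. One of the events must occur, because $U_i\ne\emptyset$ if $G_i$ contains every period. The process stops after some step $N$, when $|A_{N+1}\cap G_{N+1}|\ge n$.

Throughout, $\operatorname{load}(I)\le\kappa(I)$ for every interval and $\sum_{i:t\notin G_i}\lambda_i\le g_t$ for every period. Lemma 3 with $S=A_i\cap G_i$ and $U=U_i$, together with (8), gives
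$$\sum_i\lambda_iD_i\le L.\tag{9}$$

*The cost of the added intervals.* The load is nondecreasing and subadditive, so $\operatorname{load}(X)\le c(X)$ for all $X$. Let $\varphi_t=\sum_{i:t\in U_i}\lambda_i$. For $i\le N$ we have $|A_N\cap U_i|<D_i$, because $|A_N\cap G_N|<n$. So $\operatorname{load}(X)=\varphi(X)$ for $X\subseteq A_N$.

If an interval $I$ was added before step $N$, submodularity now gives
$$c(X\cup I)\le c(X)+\kappa(I)-c(X\cap I)\le c(X)+\varphi(I\setminus X).$$
Adding such intervals one at a time yields
$$c(X\cup A_i)\le c(X)+\varphi(A_i\setminus X)\qquad\text{for all } X \text{ and } i\le N.\tag{10}$$

*The set $B'$.* Let $J$ be the interval added in step $N$, or $\emptyset$ if that step added a period to $G_N$. Let $h\le N$ be the last index with $|(J\cup A_h)\cap G_h|<n$. It exists because $G_1=\emptyset$. Put $\tau=\lambda_1+\dots+\lambda_h$.

Each $t\in G_h$ has $g_t=\sum_{i\le h:\,t\notin G_i}\lambda_i\le\tau$. So for every $X\supseteq A_h$,
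$$g(X\cap G_h)+\tau\big(n-|X\cap G_h|\big)=\sum_{i\le h}\lambda_i\big(n-|X\cap G_i|\big)=\sum_{i\le h}\lambda_i\big(D_i-|X\cap U_i|\big).\tag{11}$$

Take $X=J\cup A_h$ and $B'=X\cap G_h$. By (10),
$$c(X)\le\operatorname{load}(J)+\varphi(A_h\setminus J)\le\sum_{i\le h}\lambda_i|X\cap U_i|+\sum_{i>h}\lambda_iD_i .$$
Adding (11) and using (9) gives $c(X)+g(B')+\tau m'\le L$. This proves (b) for $B'$.

Suppose step $h$ added a period $t$ to $G_h$. Then $g_t=\tau$, and $|X\cap G_{h+1}|\ge n$ by the choice of $h$ or by termination. So $B'\cup\{t\}\subseteq X$ is a feasible plan of cost at most $L$, a contradiction. Hence step $h$ added an interval. It follows that $G_{h+1}=G_h$ and $h<N$.

*The set $B$.* Let $B=A_{h+1}\cap G_h$. Then $|B|<n$ because $h+1\le N$, and $|B\cup B'|\ge n$ by the choice of $h$. This proves (a).

By (10), $c(A_{h+1})\le\sum_{i\le h}\lambda_i|A_{h+1}\cap U_i|$. Adding (11) for $X=A_{h+1}$ and using (9) proves (b) for $B$.

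Finally, $\varphi_t=0$ on $A_{h+1}\setminus B$, and $\varphi_t+g_t\le\tau$ on $B$. So (10) with $X=B\cap B'$ and $i=h+1$ proves (c). ∎

**Corollary 2.** $v(IP)\le P+2C$.

**Proof.** Replace $g$ by $g/2$. If the new integer optimum is at most $P/2+C$, the claim follows by doubling. Otherwise apply Lemma 4 to the new costs. Complete $B$ with $m$ periods of $B'$, each of original production cost at most $2\tau$. This gives
$$v(IP)\le c(B)+c(B')+g(B)+2\tau m.$$
Average this with the symmetric inequality and apply part (b) of the lemma. ∎

## Appendix 2

We now prove Lemma 2. Let $\omega=1-\eta$. Since $P+C=1+\eta$, Corollary 2 gives $0\le P\le2\eta$ and $C\ge\omega$.

**Step 1. Two lower bounds on $c$.**

Take $B,B',\tau$ from Lemma 4. Put $S=B\cap B'$, $D=n-|S|$ and $\mu=m+m'$. Since $Q(B\cup B')\ge2$, submodularity gives $2+Q(S)\le Q(B)+Q(B')$. Parts (b) and (c) of Lemma 4 then yield
$$Q(S)+\tau\mu\le2\eta,\qquad \tau D\ge\omega .$$
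Let $\tau'=\omega/D\le\tau$. Then $\tau'\mu\le2\eta$, and so $\mu\le D/3$. Define
$$U_\sigma=\{t\notin S:g_t\le\sigma\},\qquad U=U_{\tau'},\qquad \ell(I)=\int_0^{\tau'}\min\{D,|I\cap U_\sigma|\}\,d\sigma .$$
Note that $\ell(I)\le\min\{\omega,\ \tau'|I\cap U|\}$. We use the following two properties.

**P1.** If $|X\cap U|\ge\mu$, then $c(X)\ge\omega$.

The set $X\cap U$ has at least $m$ periods outside $B$ or at least $m'$ periods outside $B'$. In the first case, completing $B$ gives $2\le Q(B)+\tau m+c(X)\le1+\eta+c(X)$. The second case is symmetric.

**P2.** If $I\subseteq X$ and $|X\cap U|\ge D$, then $c(X)\ge\omega+\ell(I)$.

The $D$ cheapest periods of $X\cap U$ have production cost $\int_0^{\tau'}(D-|X\cap U_\sigma|)^+d\sigma\le\omega-\ell(I)$. Together with $S$ they form a feasible plan, so $2\le2\eta+c(X)+\omega-\ell(I)$.

**Step 2. Long intervals carry almost all the cost.**

Call an interval $I$ *long* if $|I\cap U|\ge\mu$, and *short* otherwise. For a long interval, define $e(I)=\kappa(I)-\ell(I)$. By P1, $e(I)\ge\kappa(I)-\omega\ge0$.

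Apply Lemma 3 to $S$ and $U_\sigma$, and integrate over $0\le\sigma\le\tau'$. This gives $\int\ell(I(\theta))\,d\theta\ge\omega-P$.

Fix $\theta\in(0,1]$ and consider the short intervals among the disjoint intervals $I(\theta+i)$, $i\ge0$. Collect them greedily into groups that contain between $\mu$ and $2\mu$ periods of $U$, with fewer than $\mu$ such periods left over. By P1, each group has total $\kappa$ at least $\omega$. So these short intervals contain at most $\mu\big(1+\frac2\omega\sum_i\kappa(I(\theta+i))\big)$ periods of $U$. Integrating and using (8),
$$\int_{\text{short}}\ell(I(\theta))\,d\theta\le\tau'\mu\,(1+2C/\omega)\le7\eta .$$
Since $\omega-P=C-2\eta$, this and (8) imply
$$\int_{\text{long}}\ell(I(\theta))\,d\theta\ge C-9\eta,\qquad \int_{\text{long}}e(I(\theta))\,d\theta\le9\eta.\tag{12}$$

**Step 3. The markers.**

Call a long interval *good* if $e(I)\le\omega/3$. A good interval has $\kappa(I)\le4\omega/3$ and $\ell(I)\ge2\omega/3$, and hence $|I\cap U|\ge2D/3$.

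While some good interval contains no marker, take one with least $e(I)$ and place a marker $t$ at a median of $I\cap U$. Record $I_t=I$ and $e_t=e(I)$, and set
$$\pi_t=\omega-2e_t\in[\omega/3,\,1].$$
At the end, every good interval $I$ contains a marker with $e_t\le e(I)$, namely the first one placed in it. Also $c(\{t\})\le\kappa(I_t)\le4/3$.

Let $I_t=[a,b]$. Each of $[a,t]$ and $[t,b]$ contains at least $D/3\ge\mu$ periods of $U$. Applying P1 to $[a,t]$, and then P1 and (4) to $[t,b]$, gives
$$f(t,b]\le e_t,\qquad c(\{t\})\ge\omega-e_t.\tag{13}$$

Now let $t'>t$ be another marker, with $I_{t'}=[a',b']$, and put $X=I_t\cup[t,b']$. The interval chosen later avoids the earlier marker. Hence either $I_t$ and $[t',b']$, or $[a,t]$ and $I_{t'}$, are disjoint subsets of $X$. In both cases $|X\cap U|\ge D$. By P2, (4) and (13),
$$\omega+\ell(I_t)\le c(X)\le\kappa(I_t)+f(t,t']+e_{t'},$$
and so
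$$f(t,t']\ge\omega-e_t-e_{t'}.\tag{14}$$

For any interval $I$ that contains markers, apply (13) to its first marker and (14) to each pair of consecutive markers. This gives $\kappa(I)\ge\pi(I\cap H)$. Summing over the maximal intervals of the set that attains $c(X)$ proves part (a).

**Step 4. The weight of the markers.**

For each $\theta$ such that $I(\theta)$ is good, designate one marker $t\in I(\theta)$ with $e_t\le e(I(\theta))$. For every long $I(\theta)$, the designated weight is at least $\ell(I(\theta))-3e(I(\theta))$. This includes intervals that are not good, for which the designated weight is zero and the bound is negative.

By (12), the designated pairs $(\theta,t)$ have total weight at least $C-36\eta$. All pairs with $t\in I(\theta)\cap H$ have total weight
$$\sum_{t\in H}\pi_ty_t=\int\pi(I(\theta)\cap H)\,d\theta\le C .$$
This proves (b). Since $\pi_t\le1$ and $C\ge\omega$, it also gives $y(H)\ge1-37\eta$.

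The undesignated pairs have weight at most $36\eta$, and so measure at most $108\eta/\omega$. The designated pairs have measure at most $C/\omega$ by (8), because long intervals have $\kappa\ge\omega$. Therefore
$$y(H)\le\frac{C+108\eta}{\omega}\le\frac{1+109\eta}{1-\eta}\le1+112\eta,$$
which proves (c). ∎
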